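# The Exact Price of Adaptive Coupling Gains in Distributed Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much coupling gain a multi-agent system must waste when its gains are adapted online instead of being designed in advance. Single-integrator and double-integrator agents minimize a sum of general convex functions over arbitrarily switching connected graphs. The gains are measured by an $\ell_s$ norm over the links of each agent, followed by an $\ell_p$ norm over the agents, where $1<p,s<\infty$. A local adaptive law is given that solves the problem. Up to an arbitrarily small additive term, it keeps the gains within the factor

$$C_{p,s}=\frac{p}{p-1}\,\max\Big\{1,\frac{p-1}{s-1}\Big\}^{1/s}$$

of the best design made with full knowledge of the functions and the future graphs. No causal controller achieves a smaller factor for all network sizes, even if it is centralized and knows every function. For $n$ agents, the optimal factor is $\Theta(\log n)$ for the total gain and $\Theta(\log^2n)$ for the largest gain per agent. Link-based laws that ignore distances, or that are monotone and use no bound on $n$, lose a power of $n$ in total gain.

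**Keywords:** Distributed optimization, Adaptive gains, Switching graphs, Competitive ratio

## I. Introduction

Distributed controllers often need coupling gains above a threshold that no single agent can compute. The standard remedy is to let each gain grow while neighbors disagree. Articles [3]–[5] developed this idea for synchronization, consensus and stabilization. Lin, Ren and Farrell [2] and Lin and Ren [1] applied it to distributed optimization with general differentiable convex functions. In [1], neighbors attract each other along unit vectors, and the gain of a link grows at unit rate while its ends differ. Such results establish convergence, and often that the gains have finite limits. To our knowledge, they do not compare these limits with the gains actually needed, although the gains determine the force each link must be able to deliver. Articles [6], [7] do optimize the weights, but on a fixed graph and by running distributed eigenvalue estimators.

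This paper makes the comparison. The *price* of an algorithm is the worst-case ratio between its gains and those of a designer who knows all objective functions and all future graphs. The main result is that the best price is exactly $C_{p,s}$, and that a local law with one scalar state per link attains it. Thus, in the worst case, the whole loss is due to not knowing the future topology. Decentralization and ignorance of the objective functions add nothing. The results are as follows.

| Cost | Information used | Best price |
|---|---|---|
| Mixed norm, $1<p,s<\infty$ | Local or centralized | Exactly $C_{p,s}$ over all $n$ |
| Largest gain per agent | Centralized, or local with a polynomial bound on $n$ | $\Theta(\log^2 n)$ |
| Total gain | Centralized, or link-based with a polynomial bound on $n$ | $\Theta(\log n)$ |
| Total gain | Link-based and monotone, no bound on $n$ | $O(n^\alpha)$ for any chosen $\alpha>0$, never $n^{o(1)}$ |
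| Total gain | Link-based without distances, as in [1] | At least $n/2$ |

The upper bounds also hold for adaptive consensus of general linear agents.

The closest ideas come from online algorithms. Article [9] introduced multiplicative updates for online network design, and [10] proved a product-of-logarithms lower bound for online covering with a maximum-load objective. Articles [11], [12] treated convex objectives by dividing the multiplicative update by the marginal cost. Our gain law has this form, and Theorem 3 adapts the tournament construction used in [10]. Article [13] relates online covering to Doob's maximal inequalities, which makes the appearance of $p/(p-1)$ natural. In these works, the algorithm is given a violated constraint or finds one by a global computation. Here no agent knows any constraint. The gains are driven by the disagreements of a system that they are simultaneously controlling.

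*Notations.* $\mathcal I=\{1,\dots,n\}$ with $n\ge2$; $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_r$ the $\ell_r$ norm; $r'=r/(r-1)$; $\partial f$ is the subdifferential of $f$; $\mathrm{Sgn}(v)$ is $\{v/\|v\|\}$ for $v\neq0$ and the closed unit ball for $v=0$; and $\mathrm e$ is Euler's number.

## II. Preliminaries

All graphs are undirected and have node set $\mathcal I$. The links of $\mathcal G$ form the set $\mathcal E(\mathcal G)$ and are written $e=\{i,j\}$. The neighbors of $i$ form the set $N_i$. A *gain vector* assigns a number $q_{ij}=q_{ji}\ge0$ to each pair of agents. Its cost is

$$J_{p,s}(q)=\Big[\sum_{i}\Big(\sum_{j\ne i}q_{ij}^s\Big)^{p/s}\Big]^{1/p}.$$

This is a monotone norm, and it is invariant under relabeling of the agents. The limiting cases $J_{1,1}(q)=2\sum_eq_e$ and $J_{\infty,1}(q)=\max_i\sum_jq_{ij}$ measure the total gain and the largest gain per agent.

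Let $f_i:\mathbb R^m\to\mathbb R$ be convex and let $f=\sum_if_i$. Denote the minimum of $f$ by $f^*$ and its set of minimizers by $X$. A gain vector is *sufficient* for $\mathcal G$ if

$$\sum_if_i(z_i)+\sum_{\{i,j\}\in\mathcal E(\mathcal G)}q_{ij}\|z_i-z_j\|\ge f^*\quad\text{for all }z_1,\dots,z_n\in\mathbb R^m.\tag{1}$$

This is the exact penalty condition for total variation coupling (see [8]).

**Lemma 1** [14, §7]. Let $F(t,x)$ have nonempty compact convex values and be measurable in $t$, upper semicontinuous in $x$, and bounded on bounded sets. Then $\dot x\in F(t,x)$ has an absolutely continuous solution from every initial point. A solution that stays bounded on a finite interval can be continued beyond it.

**Lemma 2.** Let $z\in X$.

(i) Suppose there is a flow $\lambda_{ij}=-\lambda_{ji}$ on $\mathcal G$ with $\sum_{j\in N_i}\lambda_{ij}\in\partial f_i(z)$ and $\|\lambda_{ij}\|\le q_{ij}$. Then $q$ is sufficient. In particular, every connected graph has a sufficient gain vector.

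(ii) Suppose $q$ is sufficient and the $f_i$ are differentiable. If $S$ is the set of links leaving $U\subset\mathcal I$, then $\sum_{e\in S}q_e\ge\|\sum_{i\in U}\nabla f_i(z)\|$.

**Proof:** (i) The subgradient inequalities give $\sum_if_i(z_i)-f^*\ge\sum_{\{i,j\}}\lambda_{ij}^T(z_i-z_j)$, which implies (1). Since $0\in\sum_i\partial f_i(z)$, there are subgradients with zero sum, and any spanning tree carries a flow for them.

(ii) In (1), take $z_i=z-\delta\sum_{j\in U}\nabla f_j(z)$ on $U$ and $z_i=z$ elsewhere. Subtract $f^*$, divide by $\delta$ and let $\delta\downarrow0$. ∎

## III. Distributed Optimization Problem

The agents obey

$$\dot x_i=u_i,\qquad u_i=-g_i(t)+\sum_{j\in N_i(t)}w_{ij}(t),\qquad g_i(t)\in\partial f_i(x_i(t)).\tag{2}$$

The controller chooses the link forces $w_{ij}=-w_{ji}$, which vanish on absent links. All results on optimization concern this architecture and its double-integrator version. The forces *solve the problem* if they are bounded and all $x_i(t)$ converge to one point of $X$.

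**Assumption 1.** The set $X$ is nonempty.

**Assumption 2.** The switching signal $\mathcal G(t)$ is measurable and all its values are connected graphs.

The *peak force* of a link is $\bar w_e(t)=\operatorname{ess\,sup}_{[0,t)}\|w_e\|$, and $\bar w=\bar w(\infty)$. For a cost $J$, define

$$J^*=\min\{J(q):q\text{ is sufficient for every value of }\mathcal G(\cdot)\}.$$

The minimum exists because there are finitely many graphs and (1) is a closed condition that is monotone in $q$.

For fixed $z_1,\dots,z_n$, let $V=\frac12\sum_i\|x_i-z_i\|^2$. Convexity and (2) give

$$\dot V\le\sum_i[f_i(z_i)-f_i(x_i)]+\sum_{\{i,j\}\in\mathcal E(\mathcal G(t))}w_{ij}^T[(x_i-x_j)-(z_i-z_j)].\tag{3}$$

We write $V_z$ when all $z_i$ equal $z$, and we set $V_0=\min_{z\in X}V_z(0)$.

**Lemma 3.** Suppose the forces solve the problem and the graph $\mathcal G$ is held on arbitrarily late intervals of a fixed positive length. Then $\bar w$ is sufficient for $\mathcal G$.

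**Proof:** Bound each link term in (3) by $\bar w_{ij}(\|x_i-x_j\|+\|z_i-z_j\|)$ and average over these intervals. The states converge to a common minimizer, so the averages of $\dot V$ tend to zero. The limiting inequality is (1) for $\bar w$. ∎

Hence, if every graph recurs in this way, even a controller that knows the future pays at least $J^*$. Remark 2 shows that constant gains come arbitrarily close to $J^*$.

**Definition 1.** Fix $J$ and $n$. The *price* of an algorithm is the infimum of the numbers $C$ for which there is a function $R_0$ such that

$$J(\bar w)\le CJ^*+R_0(V_0)$$

for all objective functions, initial states, switching signals and solutions.

## IV. Main Results

### A. Single-Integrator Multi-Agent Systems

Fix $1<p,s<\infty$ and any $\eta,\varepsilon>0$, and put

$$a=\frac ps-1,\qquad\rho=\frac{p-1}{s-1}=1+as'.$$

Let $d_{ij}=\|x_j-x_i\|$ when the link is present and $d_{ij}=0$ otherwise. The algorithm is

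$$w_{ij}=q_{ij}\xi_{ij},\qquad\xi_{ij}=-\xi_{ji}\in\mathrm{Sgn}(x_j-x_i),\qquad j\in N_i(t),\tag{4}$$

$$q_{ij}=y_{ij}^{1/(s-1)},\qquad\dot y_{ij}=\frac{\eta\,d_{ij}}{Q_i^a+Q_j^a},\qquad y_{ij}(0)=0,\qquad Q_i=\varepsilon^s+\sum_{k\ne i}q_{ik}^s.\tag{5}$$

The coupling (4) is that of [1]. In (5), the numerator raises a gain in proportion to the distance across the link, and the denominator accounts for the gains already carried by its ends. Links that have never appeared have zero gain and need not be known. Neighbors exchange the scalars $Q_i$. When $p=s$, the denominator equals $2$ and nothing is exchanged.

**Remark 1.** The closed loop is a differential inclusion in $(x,y)$. With $q_{ij}=0$ for $y_{ij}<0$, it satisfies the hypotheses of Lemma 1. The results below hold for every solution.

**Theorem 1.** Under Assumptions 1 and 2, every solution of (2), (4), (5) exists for all $t\ge0$. All agents converge to one point of $X$, and $\int_0^\infty[f(x_i(t))-f^*]\,\mathrm dt<\infty$ for each $i$. The gains converge and satisfy

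$$J_{p,s}(q(t))\le C_{p,s}J_{p,s}^*+R_0,\qquad R_0=\Big(n\varepsilon^p+\frac{p\eta V_0}{s-1}\Big)^{1/p}.\tag{6}$$

In particular, the price for $J_{p,s}$ is at most $C_{p,s}$ for every $n$.

We first isolate the property of (5) that is needed. It does not involve the agent dynamics.

**Lemma 4.** Let (5) be driven on $[0,T)$ by arbitrary locally integrable functions $d_e\ge0$. Suppose that, for a gain vector $q^*$ and a number $V_0\ge0$,

$$\int_0^t\sum_e(q_e-q_e^*)\,d_e\le V_0\qquad\text{for all }t<T.\tag{7}$$

Then $J_{p,s}(q(t))\le C_{p,s}J_{p,s}(q^*)+R_0$ for all $t<T$, and $\int_0^T\sum_ed_e<\infty$.

**Proof:** Let $R=(\sum_iQ_i^{p/s})^{1/p}$, so that $R\ge J_{p,s}(q)$. Since $q_{ij}^s=y_{ij}^{s'}$, we have $\dot Q_i=s'\sum_jq_{ij}\dot y_{ij}$. Therefore

$$\eta\int_0^t\sum_eq_ed_e=\frac1{s'}\sum_i\int_0^tQ_i^a\dot Q_i=\frac{s-1}{p}\,(R^p-n\varepsilon^p).\tag{8}$$

Put $\theta_{ij}(t)=\int_0^tQ_i^a\dot y_{ij}$, and let $\theta_i$ and $y_i$ be the vectors with entries $\theta_{ij}$ and $y_{ij}$. We claim that

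$$\|\theta_i\|_{s'}\le\omega\,Q_i^{\rho/s'},\qquad\omega=\frac{s-1}{p}C_{p,s}=\begin{cases}\rho^{-1/s'},&p\ge s,\\ \rho^{-1},&p<s.\end{cases}\tag{9}$$

If $p\ge s$, then $Q_i^a$ is nondecreasing, so $\theta_{ij}\le Q_i^ay_{ij}$. Thus

$$\frac{\mathrm d}{\mathrm dt}\sum_j\theta_{ij}^{s'}=s'\sum_j\theta_{ij}^{s'-1}Q_i^a\dot y_{ij}\le Q_i^{as'}\sum_js'y_{ij}^{s'-1}\dot y_{ij}=Q_i^{\rho-1}\dot Q_i,$$

and integration gives (9).

If $p<s$, integration by parts gives $\theta_i=Q_i^ay_i+|a|\int_0^tQ_i^{a-1}\dot Q_i\,y_i$. We have $\|y_i\|_{s'}\le Q_i^{1/s'}$, $a+1/s'=\rho/s'$ and $|a|s'=1-\rho$. By the triangle inequality,

$$\|\theta_i\|_{s'}\le\Big(1+\frac{1-\rho}{\rho}\Big)Q_i^{\rho/s'},$$

which is again (9).

Since $\rho/s'=(p-1)/s$, Hölder's inequality, applied first over $j$ and then over $i$, yields

$$\eta\int_0^t\sum_eq_e^*d_e=\sum_i\sum_jq_{ij}^*\theta_{ij}\le\omega J_{p,s}(q^*)R^{p-1}.$$

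Together with (7) and (8), this gives

$$R^p\le C_{p,s}J_{p,s}(q^*)R^{p-1}+R_0^p.$$

Either $R\le R_0$, or division by $R^{p-1}$ gives $R\le C_{p,s}J_{p,s}(q^*)+R_0$.

Consequently, the $y_{ij}$ are bounded and the $Q_i$ stay in a compact subset of $(0,\infty)$. Hence $d_{ij}=(Q_i^a+Q_j^a)\dot y_{ij}/\eta$ is integrable on $[0,T)$. ∎

**Proof of Theorem 1:** Let $q^*$ attain $J_{p,s}^*$, and set

$$D=\sum_ed_e,\qquad\Delta=\sum_if_i(x_i)-f^*+\sum_eq_e^*d_e.$$

By (1), $\Delta\ge0$. For every $z\in X$, (3) and (4) give

$$\dot V_z\le-\Delta+\sum_e(q_e^*-q_e)d_e.\tag{10}$$

First, we bound the solution on its maximal interval $[0,T)$. Integrating (10) for a point $z$ that attains $V_0$ gives (7). Lemma 4 then gives (6) and the integrability of $D$. By (10), $V_z$ is bounded and $\Delta$ is integrable. Hence $T=\infty$ by Lemma 1. The gains are nondecreasing and bounded, so they converge. Also $\bar w\le q(\infty)$, which gives the bound on the price.

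Next, we prove convergence of the states. Connectivity implies $\|x_i-x_j\|\le D$ for all $i,j$. Let $\ell$ be a Lipschitz constant of all $f_j$ on a ball containing the trajectories. Then

$$0\le f(x_i)-f^*\le\Delta+n\ell D,$$

and the right side is integrable. Choose $t_k\to\infty$ such that $\Delta(t_k)+D(t_k)\to0$ and $x_1(t_k)$ converges to some $z$. Then $z\in X$ and $V_z(t_k)\to0$. For $t\ge t_k$, (10) gives

$$V_z(t)\le V_z(t_k)+\max_eq_e^*\int_{t_k}^\infty D.$$

The right side tends to zero as $k\to\infty$, so all agents converge to $z$. ∎

**Remark 2.** For the constant gains $q_e=q_e^*+\delta$, (10) gives $\delta\int_0^\infty D\le V_0$, and the rest of the proof applies. These gains therefore solve the problem for every $\delta>0$.

**Remark 3.** Unlike [1], Theorem 1 needs no differentiability, no dwell time and no minimizers of the individual functions. The term $R_0$ depends on neither the graphs nor the size of the gradients. It tends to zero with $\eta$ and $\varepsilon$, at the expense of slower adaptation. For $p=s=2$, (5) is the classical integrator, and the factor $2$ can also be obtained by centering the quadratic Lyapunov function of [4] at $q^*$.

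**Corollary 1.** Let $\bar n\ge\max\{n,8\}$.

(i) With $p=s$, the price for the total gain is at most $p'n^{2/p'}$. For $p'=2\ln\bar n$, it is at most $2\mathrm e\ln\bar n$.

(ii) With $p=s'=\ln\bar n$, the price for the largest gain per agent is at most $\mathrm e^2\ln^2\bar n$.

**Proof:** For (i), combine (6) with $J_{p,p}\le J_{1,1}\le n^{2/p'}J_{p,p}$. For (ii), use $J_{\infty,1}\le n^{1/s'}J_{p,s}$ and $J_{p,s}\le n^{1/p}J_{\infty,1}$. Here $\rho\ge1$, so $C_{p,s}\le p'\rho=p(s'-1)\le\ln^2\bar n$. ∎

### B. Lower Bounds for Centralized Controllers

A *causal controller* is any deterministic rule with the following two properties.

- For given functions and initial states, signals that agree on $[0,t)$ produce the same solution of (2), including the forces, on $[0,t)$.
- It solves the problem for every signal with finitely many switches.

It may know all functions, all states and the whole current graph. It may apply any link forces and reduce them at any time.

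**Theorem 2.** Let $1<p,s<\infty$ and $C<C_{p,s}$. There is an $n$ such that every causal controller has price greater than $C$ for $J_{p,s}$.

The examples in this subsection are scalar, with

$$f_i(x)=\tfrac12x^2+c_ix,\qquad\sum_ic_i=0,\qquad x_i(0)=0.\tag{11}$$

Thus $X=\{0\}$ and $V_0=0$. We call $i$ a *source* if $c_i>0$ and a *sink* if $c_i<0$. The $c_i$ will be proportional to a scale $b$. Letting $b\to\infty$ removes the additive term in Definition 1.

The signals are built in stages. Let $S$ be the set of links of a connected graph $\mathcal G$ that leave a set $U$, and let $\beta<|\sum_{i\in U}c_i|$. If $\mathcal G$ were held forever from the current time $t_0$, Lemmas 3 and 2(ii) would give $\sum_{e\in S}\bar w_e>\beta$. So there is a least positive integer $\tau$ such that holding $\mathcal G$ for time $\tau$ gives

$$\sum_{e\in S}\bar w_e(t_0+\tau)\ge\beta.$$

By causality, this remains true whatever signal follows. We call such a stage *forcing $\beta$ across $S$*. After the last stage, the signal cycles through the graphs already used, holding each for unit time. Every graph therefore recurs as in Lemma 3.

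**Lemma 5.** Let $\mathcal H$ be a bipartite graph with sides $A$ and $B$, and let $\Gamma$ be a group of automorphisms that preserve the sides. Let $S_1,\dots,S_T$ be sets of links such that, for each $t$, the subgroup

$$\Gamma_t=\{\sigma\in\Gamma:\sigma S_1=S_1,\dots,\sigma S_t=S_t\}$$

is transitive on $S_t$. Let $Y$ be a gain vector on $\mathcal H$ with $Y(S_t):=\sum_{e\in S_t}Y_e>0$ for all $t$. Define

$$\hat Y_e=\max_{t:\,e\in S_t}\frac{Y(S_t)}{|S_t|},$$

where an empty maximum is zero. Then, for each $C<J_{p,s}(\hat Y)/J_{p,s}(Y)$, there is an $n$ such that every causal controller has price greater than $C$.

**Proof:** Write $J=J_{p,s}$. Fix $0<\epsilon<1$ and $0<\delta\le\epsilon\min_tY(S_t)$. Put

$$k_t=\lfloor Y(S_t)/\delta\rfloor\ge1,\qquad M=\max_tk_t.$$

The agents are the $n_0$ nodes of $\mathcal H$, with $c_i=0$, together with $M$ sources and $M$ sinks, with $c_i=\pm\delta b$.

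For each $\pi\in\Gamma$ we construct a signal. The graph of stage $t$ has these links:

- the links of $\pi S_t$;
- links from each of the first $k_t$ sinks to every node of $B$;
- links from each other sink, and from each source, to every node of $A$.

This graph is connected. The links leaving the union of $B$ and the first $k_t$ sinks are exactly those of $\pi S_t$. Since $k_t\delta b>(1-\epsilon)bY(S_t)$, we can force $(1-\epsilon)bY(S_t)$ across $\pi S_t$.

First, we bound $J^*$. Give the link $\pi e$ the gain $bY_e$. Give every link between a node of $\mathcal H$ and a source or sink the gain $\delta b$. Pair the sources with the sinks. In stage $t$, each of the first $k_t$ pairs sends the fraction $Y_e/Y(S_t)$ of its flow $\delta b$ through $\pi e$, for each $e\in S_t$. Every other pair sends its flow through one node of $A$. No gain is exceeded, so the gains are sufficient by Lemma 2(i).

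The $p$th power of the cost of the links outside $\mathcal H$ is

$$\big[n_0(2M)^{p/s}+2Mn_0^{p/s}\big](\delta b)^p.$$

Since $M=O(1/\delta)$ and $p,s>1$, it follows that $J^*\le b[J(Y)+o(1)]$ as $\delta\to0$, uniformly in $\pi$ and $b$.

Next, we bound the peaks. Let $\bar w^{\pi,t}$ be the peak vector at the end of stage $t$. For $\sigma\in\Gamma_t$, the signals of $\pi$ and $\pi\sigma$ coincide through stage $t$, so $\bar w^{\pi\sigma,t}=\bar w^{\pi,t}$. For $e\in S_t$, transitivity gives

$$\frac1{|\Gamma_t|}\sum_{\sigma\in\Gamma_t}\bar w^{\pi\sigma,t}_{\pi\sigma e}=\frac1{|S_t|}\sum_{e'\in S_t}\bar w^{\pi,t}_{\pi e'}\ge(1-\epsilon)b\,\frac{Y(S_t)}{|S_t|}.$$

Peaks do not decrease with time. Averaging over $\pi$ therefore yields

$$\frac1{|\Gamma|}\sum_{\pi\in\Gamma}\bar w^{\pi,T}_{\pi e}\ge(1-\epsilon)b\,\hat Y_e\qquad\text{for every link }e\text{ of }\mathcal H.$$

The cost $J$ is monotone, convex and invariant under $\Gamma$. Hence $J(\bar w^{\pi,T})\ge(1-\epsilon)bJ(\hat Y)$ for some $\pi$. Choose $\epsilon$ and $\delta$ small, which fixes $n$, and let $b\to\infty$. ∎

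**Proof of Theorem 2:** We use the extremal sequence of Hardy's inequality [15]. For $u>1$ and $1\le l\le K$, let $\beta_l=l^{-1/u}$ and $\bar\beta_l=\frac1l\sum_{k\le l}\beta_k$. Since $\bar\beta_l/\beta_l\to u'$ and $\sum_l\beta_l^u$ diverges,

$$\|\bar\beta\|_u/\|\beta\|_u\to u'\qquad\text{as }K\to\infty.\tag{12}$$

Suppose first that $p\le s$. Let $\mathcal H$ be a matching with links $1,\dots,K$, and let $\Gamma$ consist of all permutations of these links. Take the sets $\{1,\dots,k\}$ in the order $k=K,\dots,1$, and take $Y=\beta$ with $u=p$. Then $\hat Y\ge\bar\beta$. On a matching, $J_{p,s}=2^{1/p}\|\cdot\|_p$. Lemma 5 and (12) prove the claim, because $C_{p,s}=p'$.

Suppose now that $p>s$. Let $\mathcal H$ consist of $H$ disjoint stars, with the centers in $A$. The links of star $h$ are labeled $(h,r,l)$, where $1\le r\le H$ and $1\le l\le K$. Let $\Gamma$ consist of the maps

$$(h,r,l)\mapsto(\sigma_0h,\,r,\,\sigma_rl),$$

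where $\sigma_0,\sigma_1,\dots,\sigma_H$ are arbitrary permutations of the respective index sets. Take the sets

$$S_{r,k}=\{(h,r,l):h\le r,\ l\le k\},$$

ordered by decreasing $r$ and, for each $r$, by decreasing $k$. Permuting the indices $h\le r$ by $\sigma_0$ and the indices $l\le k$ by $\sigma_r$ preserves $S_{r,k}$ and all earlier sets. So the transitivity condition holds.

Take $u=s$ and $\nu=(\rho-1)/p>0$. Define

$$Y_{h,r,l}=\alpha_{hr}\beta_l,\qquad\alpha_{hr}=\begin{cases}r^{-1/p-1/s}(h/r)^\nu,&h\le r,\\0,&h>r.\end{cases}$$

We have $\frac1r\sum_{h\le r}(h/r)^\nu\ge1/(1+\nu)$. Averaging $Y$ over $S_{r,l}$ therefore gives

$$\hat Y_{h,r,l}\ge\frac{r^{-1/p-1/s}}{1+\nu}\,\bar\beta_l\qquad(h\le r).$$

Fix $H$ and let $K\to\infty$. The leaves contribute $\sum\alpha_{hr}^p\sum_ll^{-p/s}$ to $J_{p,s}(Y)^p$, and this stays bounded. The contribution of the centers is proportional to $\|\beta\|_s^p$, which diverges. By (12),

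$$\liminf_{K\to\infty}\frac{J_{p,s}(\hat Y)^p}{J_{p,s}(Y)^p}\ge\Big(\frac{s'}{1+\nu}\Big)^p\,\frac{\sum_{h=1}^H\big(\sum_{r=h}^Hr^{-1-s/p}\big)^{p/s}}{\sum_{h=1}^H\big(\sum_{r=h}^H\alpha_{hr}^s\big)^{p/s}}.\tag{13}$$

Comparison with integrals, using $s/p+\nu s=s\rho/p$, gives

$$\sum_{r=h}^Hr^{-1-s/p}\ge\frac ps\,h^{-s/p}\big[1-(h/H)^{s/p}\big],\qquad\sum_{r=h}^H\alpha_{hr}^s\le h^{-s/p}\Big(\frac1h+\frac{p}{s\rho}\Big).$$

Now $(1-x)^{p/s}\ge1-px/s$ on $[0,1]$, and $\sum_{h\le H}h^{-1}(h/H)^{s/p}=O(1)$. So the numerator of the last fraction in (13) is at least $(p/s)^{p/s}\ln H-O(1)$. Its denominator is at most $(p/(s\rho))^{p/s}\ln H+O(1)$.

Finally, $1+\nu=s'/p'$. Taking $H$ and then $K$ large makes $J_{p,s}(\hat Y)/J_{p,s}(Y)$ exceed any given number below

$$\frac{s'}{1+\nu}\,\rho^{1/s}=p'\rho^{1/s}=C_{p,s}.$$

Lemma 5 completes the proof. ∎

The orders in Corollary 1 are also optimal.

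**Theorem 3.** Let $k=2^L$ with $L\ge1$, and let $n\ge2k^2$. Every causal controller has price at least $\frac18\ln k$ for the total gain, and at least $\frac18L\ln k$ for the largest gain per agent.

**Proof:** We use (11). A set of $k$ agents, called hubs, plays a knockout tournament with $L$ rounds and $k-1$ matches. Each match has its own source and sink, with $c_i=\pm b$, and its own $k$ relay agents. All other $c_i$ are zero. This needs $k+(k-1)(k+2)\le2k^2$ agents.

The matches are played one at a time. A match between hubs $u$ and $v$ has $k$ stages, and initially all its relays are alive. The graph of a stage has these links:

- from the current source to $u$ and $v$;
- from $u$ and $v$ to each living relay of the match;
- from each other source to its own sink;
- from the current sink to every other agent except $u$, $v$ and the sources.

This graph is connected. The links leaving the set formed by the current source, $u$ and $v$ are those to the living relays. Force $b/2$ across them. If $r$ relays are alive, one of them has peaks summing to at least $b/(2r)$ on its links to $u$ and $v$. Declare that relay dead.

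After $k$ stages, the peaks on the links from $u$ and $v$ to these relays sum to at least $\frac b2\ln k$. A hub that carries at least half of this sum wins the match. The champion wins $L$ matches, so

$$\sum_e\bar w_e\ge\frac{(k-1)b}2\ln k,\qquad J_{\infty,1}(\bar w)\ge\frac{Lb}4\ln k.$$

For each match, put gain $b$ on the direct source–sink link. Also put gain $b$ on the three-link path from the source through the losing hub and the last living relay to the sink. By Lemma 2(i), these gains are sufficient in every stage. They sum to $4b(k-1)$. Since a hub loses at most once, no agent carries more than $2b$. Taking ratios proves both claims. ∎

### C. Lower Bounds for Link-Based Laws

Call a law *link-based* if it uses the coupling (4) and one rule, common to all links, computes $q_{ij}(t)\in[0,\infty)$ from the past record of $x_j-x_i$. Periods during which the link is absent are cut out of the record. Since $q_{ij}=q_{ji}$, negating a record does not change the gain. The law is *distance-free* if the rule uses only the direction of $x_j-x_i$ and whether it is zero.

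The single-integrator law of [1] is link-based and distance-free. The law in Corollary 1(i) is link-based, but it uses distances, and its logarithmic price uses a bound on $n$. We show that both are needed.

**Theorem 4.** Consider the total gain, and a link-based law that solves the problem on fixed connected graphs.

(i) If the law is distance-free, its price is at least $n/2$ for every $n\ge3$, even if the rule depends on $n$.

(ii) Suppose the rule does not depend on $n$ and its gains are continuous and nondecreasing in time. Then there is an $\alpha>0$ such that the price is at least $n^\alpha$ for all large $n$.

**Proof:** (i) Take the fixed ring $1,2,\dots,n,1$. Let $f_i(x)=\frac12x^2+c_ix$, with $c_1=b$, $c_n=-b$ and all other $c_i=0$. Let $x_i(0)=i$. Gain $b$ on the link $\{1,n\}$ alone is sufficient.

Let $\tau\le\infty$ be the first time at which $x_1<\dots<x_n$ fails. Before $\tau$, all links have the same record of directions, and hence the same gain $q(t)$. Therefore $x_i=i\mathrm e^{-t}$ for $1<i<n$, while

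$$\dot x_1=-x_1-(b-2q),\qquad\dot x_n=-x_n+(b-2q).$$

Suppose that $b-2q\ge\delta>0$ almost everywhere on $[0,\tau)$. Then

$$x_1\le\mathrm e^{-t}-\delta(1-\mathrm e^{-t}),\qquad x_n\ge n\mathrm e^{-t}+\delta(1-\mathrm e^{-t}).$$

So $\tau=\infty$ and consensus fails, a contradiction. Hence all $n$ links have peak at least $b/2$. Since $V_0$ does not depend on $b$, letting $b\to\infty$ proves (i).

(ii) Let $h(\theta)$ be the gain of a link that has recorded the constant scalar difference $1$ for total time $\theta$. Place two terminal agents at $1$ and $-1$, with functions $b|x-1|$ and $b|x+1|$, respectively. Place all other agents, called relays, at $0$ with zero functions, and join the relays by a permanent path. Then $V_0=1$. A relay is *on* when it is linked to both terminals. Otherwise it is linked to neither. Its *age* is the total time it has been on.

As long as the values $h(\text{age})$ of the relays that are on sum to at most $b$, the agents can remain at rest. Indeed, the two terminal forces on each relay cancel, and each terminal has subdifferential $[-b,b]$. In particular, $h$ is unbounded. Otherwise one permanent relay and a large $b$ would prevent consensus.

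For large $T$, set $b=2h(T)$. Keep one relay on during $[0,T)$ and a second one from time $T$ onward. Gain $b$ on their four terminal links is sufficient for all the graphs, so the optimal sum of gains is at most $4b$. Up to time $2T$, these two relays exert a force of at most $h(T)$ on each terminal. The remaining relays may therefore exert a total force of $h(T)$. There are two cases.

*Case 1: for every integer $M\ge2$, there are arbitrarily large $T$ with $h(T-T/M)\le h(T)/M$.* Take $M=n-4$. Turn all $M$ remaining relays on during $[0,T-T/M)$. Then keep them on one at a time, each for time $T/M$. This ends before time $2T$ and respects the force limit. Each of their $2M$ terminal links reaches the peak $h(T)$, so the peaks sum to at least $Mb$. Letting $T\to\infty$ along these values shows that the price is at least $(n-4)/4$.

*Case 2: for some integer $M\ge2$, $h(T)<Mh(T-T/M)$ for all large $T$.* Since $(1-1/M)^M\le1/2$, we have $h(T)\le M^Mh(T/2)$ for large $T$. Fix $k=2^l$. Then $h(T)\le M^{Ml}h(T/k)$ for large $T$.

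During $[0,T)$, turn on $k$ successive batches of $\lfloor h(T)/h(T/k)\rfloor$ new relays, each batch for time $T/k$. This respects the force limit and uses at most $(2M^M)^l$ relays. The peaks of each batch sum to at least $h(T)=b/2$. Letting $T\to\infty$ shows that the price is at least $2^l/8$ whenever $n\ge4+(2M^M)^l$.

In both cases, the price grows at least as a positive power of $n$. ∎

### D. Double-Integrator and General Multi-Agent Systems

For double integrators we use the variable $\bar v_i=x_i+2v_i/\kappa$ of [1], where $\kappa>0$ is the damping gain:

$$\dot x_i=v_i,\qquad\dot v_i=-\kappa v_i-g_i+\sum_{j\in N_i(t)}w_{ij},\qquad g_i\in\partial f_i(\bar v_i).\tag{14}$$

Solving the problem now also requires $v_i\to0$. In the definitions of $V_z$ and $V_0$, we take

$$V=\frac\kappa4\sum_i\big(\|x_i-z_i\|^2+\|\bar v_i-z_i\|^2\big).$$

**Theorem 5.** Replace $x_i$ by $\bar v_i$ in (4) and in $d_{ij}$. Then Theorems 1–3 and Corollary 1 hold for (14), for every $\kappa>0$.

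**Proof:** We have $\dot{\bar v}_i=-v_i+\frac2\kappa(-g_i+\sum_jw_{ij})$. Therefore

$$\dot V=-\sum_i\|v_i\|^2+\sum_i(\bar v_i-z_i)^T\Big(-g_i+\sum_jw_{ij}\Big).$$

So (3) and (10) hold with $\bar v_i$ in place of $x_i$ and with the additional term $-\sum_i\|v_i\|^2$.

In the proof of Theorem 1, this term is also integrable. We choose the times $t_k$ so that, in addition, $v_i(t_k)\to0$. The same argument gives (6) and $V_z\to0$ for some $z\in X$. It also shows that $f(\bar v_i)-f^*$ is integrable. Since $\dot x_i=\frac\kappa2(\bar v_i-x_i)$, Jensen's inequality gives

$$f(x_i(t))\le\mathrm e^{-\kappa t/2}f(x_i(0))+\frac\kappa2\int_0^t\mathrm e^{-\kappa(t-\tau)/2}f(\bar v_i(\tau))\,\mathrm d\tau,$$

so $f(x_i)-f^*$ is integrable too.

Lemma 3 follows from the new form of (3) as before. The proofs of Theorems 2 and 3, with $v_i(0)=0$, use the dynamics only through Lemma 3. ∎

Lemma 4 also applies to the linear coupling used in [3], [4]. Consider agents $\dot x_i=\phi(t,x_i)+Bu_i$ with continuous $\phi$. Suppose there are $P\succ0$ and $\gamma,\mu>0$ such that, with $K=B^TP$,

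$$(x-z)^TP[\phi(t,x)-\phi(t,z)]\le\gamma\|K(x-z)\|^2-\mu\|x-z\|^2\quad\text{for all }t,x,z.\tag{15}$$

This covers every stabilizable linear system $\phi=Ax$, by taking $A^TP+PA-PBB^TP+I=0$ and $\gamma=\mu=1/2$. It also covers every uniformly Lipschitz $\phi$ when $B=P=I$. Let $\lambda_2(\mathcal G,q)$ be the second smallest eigenvalue of the Laplacian of $\mathcal G$ with weights $q$.

**Theorem 6.** Suppose Assumption 2 and (15) hold. Let $u_i=K\sum_{j\in N_i(t)}q_{ij}(x_j-x_i)$, and drive (5) by $d_{ij}=\|K(x_j-x_i)\|^2$ on present links. Then $x_i-x_j\to0$ for all $i,j$. The gains satisfy (6) with

$$J_{p,s}^*=\min\{J_{p,s}(q):\lambda_2(\mathcal G(t),q)\ge\gamma\text{ for all }t\}$$

and with $V_0$ equal to the initial value of $V=\frac1{2n}\sum_{i<j}(x_i-x_j)^TP(x_i-x_j)$.

**Proof:** By (15), the derivative of $\frac12\sum_ix_i^TPx_i$ is at most $\sum_i[\gamma\|Kx_i\|^2+x_i^TP\phi(t,0)]$. Hence the states do not escape in finite time. If $q^*$ attains the minimum, then

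$$\sum_eq_e^*d_e\ge\frac\gamma n\sum_{i<j}\|K(x_i-x_j)\|^2.$$

The coupling contributes $-\sum_eq_ed_e$ to $\dot V$. So (15) gives

$$\dot V\le-cV+\sum_e(q_e^*-q_e)d_e,\qquad c=2\mu/\lambda_{\max}(P).$$

This implies (7). Lemma 4 gives (6), hence global existence, and the integrability of all $d_e$. Then $\dot V\le-cV+\sum_eq_e^*d_e$ implies $V\to0$. ∎

## V. Examples

Both examples are evaluated analytically.

Consider the eight-agent example of [1], in which the graph switches among the connected subgraphs of a ring. At the minimizer $(-1,-1)$, the gradients around the ring are $(-1,-1)$, $(1,-1)$, $(-1,1)$, $(1,1)$, and then the same four again. Their partial sums $\Sigma_k$ are $(-1,-1)$, $(0,-2)$, $(-1,-1)$, $(0,0)$, repeated. When the link $\{l,l+1\}$ is absent, the link $\{k,k+1\}$ must carry $\Sigma_k-\Sigma_l$. If all connected subgraphs occur, Lemma 2 shows that the optimal gains alternate between $\sqrt2$ and $2$. For $p=s=2$, Theorem 1 gives

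$$\|q(t)\|\le2\sqrt{24}+\sqrt{4\varepsilon^2+\eta V_0}$$

for every switching order and speed.

Next, take the ring in the proof of Theorem 4(i), with $n=10^4$ and large $b$. This example satisfies all assumptions of [1]. The law of [1] uses at least $5000$ times the optimal total gain. The law of Corollary 1(i), with $\bar n=n$, uses less than $51$ times the optimum.

## VI. Conclusions

The price of adapting coupling gains was determined exactly for all mixed norms with $1<p,s<\infty$, for both single-integrator and double-integrator agents. A local law with one state per link matches the best causal centralized controller. The optimal orders were also found for the total gain and for the largest gain per agent. For monotone link-based laws, a logarithmic price in total gain requires both distances and a bound on the network size. The centralized lower bounds use switching, and the exact price of local laws on a fixed graph remains open. It is also open whether the constant in Theorem 6 is optimal for linear coupling.
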